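# How Many Floating-Point Operations Does Filtering by Maximum ULP Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The result of a floating-point addition bounds both operands. The optimal bound, due to Marre and Michel, depends on the position of the last nonzero bit of the result. We ask how well arithmetic alone can approximate it. We consider programs with a fixed number $k$ of correctly rounded operations, a fixed number of sign, exponent and exactness tests, and arbitrary constants, and we let the binary precision $p$ tend to infinity. With addition, subtraction, multiplication, fused multiply-add and division by constants, the best sound bound is too large by a factor $2^{(1+o(1))p/2^k}$ in the worst case. Bisection with $k$ additions attains this. With unrestricted division and square root as well, the factor is still at least $2^{(1-o(1))p/4^k}$. In particular, no bounded number of these operations and tests computes the optimal indirect projection for addition.

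*Key words:* floating-point numbers; constraint solving; lower bounds; trailing zeros

## 1. Introduction

A solver for floating-point constraints narrows the intervals of $x$ and $y$ in $z=x\odot y$ many times during a search. Each narrowing should therefore be cheap as well as tight.

Marre and Michel (2010) observed that a nonzero sum bounds its own operands. Bagnara et al. (2013) turned this into *filtering by maximum ULP*. They defined $\bar\delta_\odot(z)$ as the greatest left operand that can produce $z$, gave formulas for the four basic operations, and aimed to evaluate them in the arithmetic of the analyzed format. Gallois-Wong et al. (2020) and Andrlon et al. (2019) later obtained optimal projections for addition on arbitrary intervals. These include $\bar\delta_\oplus$ as a special case.

The formulas for $\bar\delta_\otimes$ and $\bar\delta_\oslash$ take a few arithmetic operations and tests in every precision. The formula for $\bar\delta_\oplus$ also needs the number of trailing zeros of $z$, and Bagnara et al. allow bitwise manipulations. Can arithmetic do this job, exactly or approximately?

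There are reasons to hope so. The *first* nonzero bit of a float can be extracted with a few operations (Rump 2009). With integer division and unboundedly long constants, every function on a finite domain takes a bounded number of operations (Lürwer-Brüggemeier and Ziegler 2007, Corollary 6). We show that the last nonzero bit of a float nevertheless has to be searched for.

### 1.1. An Example

In single precision, $x\oplus y=1$ allows $x=2^{24}$, whereas $x\oplus y=1+2^{-23}$ forces $x\le3$. A sound filter that sees only the exponent of the result loses more than 22 bits on the second constraint. One addition, followed by a look at the inexact flag, tells whether the lower half of the significand vanishes. This roughly halves the worst-case loss. The question is whether products, quotients and well-chosen constants reduce it faster.

### 1.2. Contribution and Plan of the Paper

The *excess* of a filter is the worst-case number of bits by which its bound exceeds $\bar\delta_\oplus$. For fixed numbers of operations and tests, and $p\to\infty$, we prove:

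1. Without square roots and variable divisors, the least excess with $k$ operations and at least $k$ tests is $(1+o(1))p/2^k$.
2. With them, the excess is at least $(1-o(1))p/C_{k+1}$, where $C_{k+1}\le4^k$ is a Catalan number. They can thus save at most half of the operations.

To our knowledge, these are the first lower bounds for this problem. They are asymptotic and give no numerical bound for a particular format.

Section 2 defines the model, and Section 3 recalls two known results. Section 4 presents the bounds. Section 5 discusses related work, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. IEEE 754 Arithmetic and Filters

We use binary floats of precision $p\ge2$ with unbounded exponent, and put $P=2^p$. By scaling, it suffices to consider one binade. An *input* is an integer $z$ with $P/2\le z<P$. An *operand* is the input, an earlier result, or a constant.

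**Definition 1.** A *filter* executes instructions of two kinds and then returns an operand $U(z)$.

- An *operation* computes $A+B$, $A-B$, $AB$, $AB+C$, $A/B$ or $\sqrt A$ on operands, correctly rounded in one of the five IEEE 754 modes. Divisors are nonzero and radicands are nonnegative.
- A *test* reports either the sign and exponent of the exact difference of two operands, or whether an earlier operation was exact.

Each instruction, including its constants and rounding mode, is an arbitrary function of $p$ and the earlier test outcomes. So is the choice of the returned operand.

A *$(k,h)$-filter* executes at most $k$ operations and $h$ tests on every input. It is *division-free* if it takes no square roots and all its divisors are constants.

Comparisons, ulp, successor, rounding to an integer and the parity of a significand each take a bounded number of instructions. Computation on exponents is free once they have been tested. Bitwise operations, remainder, transcendental functions, and the use of a significand as an exponent are not primitives.

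### 2.2. Notation

We write $v(z)$ for the exponent of the greatest power of 2 dividing $z$. A sign is negative, zero or positive. On vectors, $|\cdot|$ is the maximum norm. Polydiscs are complex, and $D$ denotes the Jacobian.

In the lower-bound proof we are given a filter for each $p$ in an infinite set, on which we fix a nonprincipal ultrafilter. *For most $p$* means for a set of $p$ in the ultrafilter. Such sets include the cofinite ones and are closed under finite intersection, and either a statement or its negation holds for most $p$.

Objects depend on $p$ unless they are called *fixed*, and assertions about them are meant for most $p$. Implied constants may depend on fixed quantities.

## 3. Background

### 3.1. The Marre-Michel Property

Let $\bar\delta_\oplus(z)$ be the greatest float $x$ such that $x\oplus y=z$ for some float $y$, under rounding to nearest with ties to even.

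**Proposition 1** (Marre and Michel 2010; Bagnara et al. 2013, Theorem 1). *For every input $z$, we have $\bar\delta_\oplus(z)=(2^p-1)2^{v(z)}+z$.*

Consequently,
$$2^{p+v(z)}\le\bar\delta_\oplus(z)<2^{p+v(z)+1}.\tag{1}$$

**Definition 2.** A filter is *sound* if $U(z)\ge\bar\delta_\oplus(z)$ for every input. Its *excess* is $\max_z\log_2\bigl(U(z)/\bar\delta_\oplus(z)\bigr)$.

### 3.2. Small Fractional Parts

**Proposition 2** (see Maynard 2021). *For all positive integers $r,e$ there are $\gamma,C>0$ with the following property. Given $r$ real polynomials of degree at most $e$ with zero constant term, and $X\ge2$, there is an integer $1\le m\le X$ at which each polynomial is within $CX^{-\gamma}$ of an integer.*

The case $e=1$ is Dirichlet's theorem.

## 4. The Cost of Filtering by Maximum ULP

### 4.1. Motivating Example

Adding $2^{p-1+j}$ to $z$ rounds $z/2^j$ to an integer. Consider the pair formed by $z/P$ and the rounding error, as $z$ ranges over the multiples of $2^i$.

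If $i$ is well below $j$, the two coordinates can be varied independently by small amounts, so the pair has "rank 2". If $i\ge j$, the error vanishes and the rank is 1. The addition reveals on which side of this change of rank $v(z)$ lies.

The lower bound makes this picture general. Each rounding raises the rank by at most one. Wherever the rank is constant over a range of valuations, we find inputs near both ends of the range that the tests cannot distinguish.

### 4.2. Upper Bound

**Theorem 1.** *For all $p$ and $k$ there is a sound $(k,k)$-filter that uses only additions and has excess at most $\lceil p/2^k\rceil$. With $\lceil\log_2p\rceil+1$ additions and $\lceil\log_2p\rceil$ tests one can compute $\bar\delta_\oplus$ exactly.*

*Proof.* For $1\le j<p$, the sum $z+2^{p-1+j}$ lies in a binade with spacing $2^j$. It is therefore exact if and only if $v(z)\ge j$.

After $k$ bisection steps, $v(z)$ is confined to at most $\lceil p/2^k\rceil$ consecutive values. Return $2^{p+j+1}$, where $j$ is the greatest of them, and apply (1). Once $v(z)$ is known, Proposition 1 gives the exact bound with one more addition. ∎

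### 4.3. Lower Bound

Let $C_j=\binom{2j}{j}/(j+1)$. Then $C_{k+1}\le4^k$.

**Theorem 2.** *Fix $k,h\ge0$ and let $p\to\infty$. Every sound $(k,h)$-filter has excess at least $(1-o(1))p/C_{k+1}$. Every sound division-free $(k,h)$-filter has excess at least $(1-o(1))p/2^k$.*

The proof occupies Sections 4.4–4.7. We pad each run to exactly $k$ operations and append a test of the exponent of $U(z)$.

### 4.4. Traces and Guards

Fix an input $z$. Let $f_i$ be the exact result of operation $i$. Let $u_i$ be the spacing of the floats in the binade of $f_i$, with $u_i=1$ if $f_i=0$. The rounded result is $n_iu_i$ for an integer $n_i$. With $n_0=z$, the vector $(n_0,\dots,n_k)$ is the *trace* of $z$.

Freeze the instructions and spacings of this run. Then $f_i/u_i$ is a function $F_i(n_0,\dots,n_{i-1})$. It is a polynomial of degree at most 2, a quotient of affine functions, or the square root of an affine function. If a radicand vanishes at $z$, we take $F_i=0$. At the trace, $|F_i|<P$.

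We compare $A/B$ with $C$ through the signs of $A-BC$ and $B$, and $\sqrt A$ with $C$ through the signs of $A-C^2$ and $C$. With this convention, the *guards of stage $l$* are the polynomials in $n_0,\dots,n_l$, of degree at most 2, that make the following comparisons:

- **(G1)** If $l=0$, they compare $n_0$ with $P/2$ and $P$. If $l\ge1$, they compare $F_l$ with $n_l+\sigma$ for $\sigma\in\{0,\pm\frac12,\pm1\}$.
- **(G2)** They compare each difference tested after exactly $l$ operations with $0$. If it is nonzero with exponent $e$, they also compare it with $\pm2^e$ and $\pm2^{e+1}$.
- **(G3)** If $l<k$, they do the same for $f_{l+1}$.

**Lemma 1.** *Suppose an integer vector $(n'_0,\dots,n'_l)$ has the same parities as $(n_0,\dots,n_l)$ and gives the same signs to all guards of stages at most $l$. Then it begins the trace of the input $n'_0$. Through stage $l$, this input has the same test outcomes and guards as $z$. It also has the same functions $F_i$ for $i\le\min(l+1,k)$.*

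*Proof.* Use induction on the stage. The guards (G3) preserve the sign and spacing of the next exact result. Given these, (G1) and parity determine correct rounding in every mode, and exactness. The guards (G2) preserve the other test outcomes, and hence the instructions. ∎

In this situation we say that $n'_0$ *follows $z$ through stage $l$*.

### 4.5. Sheets

Define the normalized input and rounding errors
$$w_0=n_0/P,\qquad w_i=F_i(n_0,\dots,n_{i-1})-n_i.$$
Their differentials satisfy $Dw=\Lambda\,Dn$, where $\Lambda$ is lower triangular with diagonal $(1/P,-1,\dots,-1)$. We write $\Lambda_z$ for its value at the trace of $z$, truncated to the length in use.

**Definition 3.** Let $c>0$ be fixed. A *$c$-sheet of length $l$ based at $z$* is a vector $n(t)=(n_0(t),\dots,n_l(t))$ of integer polynomials in a fixed number of variables. They have degree at most $1/c$ and even nonconstant coefficients. Moreover, $n(0)$ begins the trace of $z$, and $n_0(t)=z+q\cdot t$. On the polydisc $|t|\le P^c$ we require:

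- **(S1)** $|g(n(t))-g(n(0))|\le P^{-c}|g(n(0))|$ for every guard $g$ of stage less than $l$;
- **(S2)** $|w_i(t)-w_i(0)|\le P^{-c}$ for $0\le i\le l$.

The sheet is *steady* if (S1) also holds for stage $l$. Its *directions* are the entries of $q$. Its *rank* is the generic rank of $Dn$. It has *level $a$* if $2^{\lceil ap\rceil}$ divides $z$ and all its directions.

By (S1), divisors and nonzero radicands stay close to their base values, so the $w_i$ are holomorphic. By (S2), $|q|\le P^{1-2c}$. By Lemma 1, the integer points in the polydisc of a steady sheet follow its base through stage $l$.

Two transformations turn a $c$-sheet into a $c/2$-sheet of the same rank and level:

- *Dilation* substitutes $mt$ for $t$, where $1\le m\le P^{c/2}$ is an integer.
- *Recentering* substitutes $t_0+t$ for $t$, where $t_0$ is a bounded integer point and $n_0(t_0)$ is an input. It then resets the constant term of $n_l$ to the true result.

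**Lemma 2.** *(i) If $\nu,\nu'\in\mathbb Z^{l+1}$ satisfy $\nu_0=\nu'_0$ and $|\Lambda_z\nu|,|\Lambda_z\nu'|<\frac12$, then $\nu=\nu'$.*

*(ii) Two sheets of the same length with the same polynomial $n_0$ are equal.*

*Proof.* (i) At the first index where $\nu$ and $\nu'$ differ, the entry of $\Lambda_z(\nu-\nu')$ would be a nonzero integer of modulus less than 1.

(ii) If the sheets agree below index $i$, then $n_i-n'_i=w'_i-w_i$. By (S2) and Cauchy's estimates, the nonconstant coefficients of this integer polynomial have modulus less than 1. Its constant term is zero. ∎

The next lemma finds a point at which the guards of the last stage are stable.

**Lemma 3.** *Fix $c>0$ and integers $d,e\ge1$. There are fixed $T$ and $\kappa>0$ with the following property. Let $n$ be a $c$-sheet of length $l$ in $d$ variables whose integer points $|t|\le T$ give inputs. Let $Q_1,Q_2$ be polynomials of degree at most $e$.*

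*Then there is an integer point $|t_0|\le T$ with $|Q_j(t_0)|\ge\kappa|Q_j(0)|$ for $j=1,2$, such that after recentering at $t_0$ every guard of stage at most $l$ of the new base satisfies*
$$|g(n(t))-g(n(0))|\le\tfrac14|g(n(0))|\qquad(|t|\le1).\tag{2}$$

*Proof.* See the Appendix.

### 4.6. Regions

A region is a family of inputs within which we can repeatedly construct sheets and move along them.

**Definition 4.** A *region of length $l$ and level $a$* consists of sets $S_0\subseteq S_1\subseteq\cdots$ of inputs divisible by $2^{\lceil ap\rceil}$, and a fixed positive nonincreasing function $\varphi$. For all fixed $i,N,T$, the following must hold for most $p$.

> **(R)** Let $z\in S_i$, and let $q$ be a list of at most $N$ multiples of $2^{\lceil ap\rceil}$ with $|q|\le P^{1-2/N}$. Then there are an integer $1\le m\le P^{1/N}$ and a $\varphi(N)$-sheet of length $l$ with $n_0(t)=z+mq\cdot t$, such that $n_0(t)\in S_{i+1}$ for all integer $|t|\le T$.

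The region is *steady* if these sheets can be chosen steady. For fixed $b\in[a,1)$, let $R(b)$ be the greatest rank of a sheet of length $l$ and level $b$ based in some $S_i$ with $i$ fixed. Put $R(b)=0$ if there is no such sheet.

The rank function $R$ is nonincreasing. Its bound is uniform: for fixed $i$, $c$ and number of variables, and for most $p$, *all* such $c$-sheets have rank at most $R(b)$. Otherwise we could select a counterexample for most $p$.

**Lemma 4.** *Let $z\in S_i$.*

*(i) Suppose $q$ in (R) contains the directions of a $c$-sheet based at $z$, and $N\ge2/c$. On setting the other variables to zero, the sheet supplied by (R) becomes a dilation of that sheet.*

*(ii) Let $\nu^1,\dots,\nu^d\in\mathbb Z^{l+1}$, with $d\le N$. Suppose their zeroth entries are divisible by $2^{\lceil ap\rceil}$ and $|\Lambda_z\nu^j|\le P^{-2/N}$. Applied to these entries, (R) supplies a sheet for which $Dn(0)$ has columns $m\nu^j$.*

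*Proof.* Part (i) follows from Lemma 2(ii). For (ii), the $j$th column of $Dn(0)$ and the vector $m\nu^j$ have the same zeroth entry. Their images under $\Lambda_z$ have norms at most $P^{-\varphi(N)}$ and $P^{-1/N}$. Apply Lemma 2(i). ∎

The lower bound alternates two steps. The first absorbs an operation, and the second absorbs the tests that follow it.

**Proposition 3.** *The sets of a steady region of length $l-1<k$ also form a region of length $l$ and the same level, for a suitable new $\varphi$. The new rank function satisfies $R\le R'\le R+1$.*

**Proposition 4.** *Suppose a region of length $l$ and level at most $a$ has $R(a)=R(b)=d\ge1$, where $a<b<1$. Then there is a steady region of length $l$ and level $a$ with $R'(a)\le d$ and $R'(b)\ge1$. If the filters are division-free, we can ensure $R'(b)=d$.*

*Proofs.* See the Appendix.

### 4.7. Proof of Theorem 2

Call $d'$ a *successor* of $d$ if $1\le d'\le d+1$. In the division-free case, require $d'\in\{d,d+1\}$ instead. Define
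$$K(0,d)=1,\qquad K(j,d)=\sum_{d'\text{ successor of }d}K(j-1,d').$$
In the division-free case, $K(k,1)=2^k$. In general, $K(k,1)$ counts the sequences $1=d_0,\dots,d_k$ with $1\le d_{i+1}\le d_i+1$. These list the heights reached by the up-steps of a Dyck path with $k+1$ up-steps, so $K(k,1)=C_{k+1}$.

Suppose that sound filters of excess at most $\theta p$ exist for infinitely many $p$, where $0<\theta<1/K(k,1)$ is fixed. For $l=0,\dots,k$, we construct a steady region of length $l$ and level $a_l$, together with $b_l<1$ and $d_l$, such that
$$R(a_l)\le d_l,\qquad R(b_l)\ge1,\qquad b_l-a_l>\theta K(k-l,d_l).\tag{3}$$
In the division-free case we also maintain $R(b_l)=d_l$.

*The first region.* Let $S_i$ consist of the inputs within $iP/p$ of $3P/4$. With $m=2$ and $\varphi(N)=1/(2N)$, this is a region of length 0 and level 0. Its rank function is 1 on $[0,1)$. Take $a_0=0$, $d_0=1$ and $\theta K(k,1)<b_0<1$, and apply Proposition 4.

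*The inductive step.* Apply Proposition 3. On $[a_l,b_l]$, every value of the new rank function is a successor of $d_l$. The function is monotone, so the sets on which it is constant are intervals.

By (3) and the recurrence for $K$, some value $d_{l+1}$ is taken on an interval longer than $\theta K(k-l-1,d_{l+1})$. Choose $a_{l+1}<b_{l+1}$ in that interval, still more than this distance apart. Proposition 4 gives the next region.

*The contradiction.* The last region contains an input $z$ with $v(z)\ge b_kp$. Choose a fixed $N$ with $2/N<1-a_k$ and $1/N<b_k-a_k-\theta$. Apply (R) to the direction $q=2^{\lceil a_kp\rceil}$.

The input $z'=z+mq$ follows $z$ through stage $k$, and
$$v(z')=v(mq)\le a_kp+p/N+1.$$
The two outputs have the same exponent, so $U(z')>U(z)/2$. Soundness and (1) give
$$\log_2\frac{U(z')}{\bar\delta_\oplus(z')}>v(z)-v(z')-2\ge(b_k-a_k-1/N)p-3>\theta p.$$
This contradicts the assumed excess. ∎

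### 4.8. Synthesis

Table 1 gives the bounds on the least excess divided by $p$, for fixed $h\ge k$ and $p\to\infty$.

**Table 1.** Excess as a fraction of the precision.

| Number of operations | 1 | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|---|
| Achieved by bisection | 1/2 | 1/4 | 1/8 | 1/16 | $2^{-k}$ |
| Lower bound, division-free | 1/2 | 1/4 | 1/8 | 1/16 | $2^{-k}$ |
| Lower bound, all operations of Definition 1 | 1/2 | 1/5 | 1/14 | 1/42 | $1/C_{k+1}$ |

**Corollary 1.** *No number of instructions of Definition 1 that is bounded independently of $p$ suffices to compute $\bar\delta_\oplus(z)$, the last nonzero bit $2^{v(z)}$, or the optimal indirect projection for addition.*

*Proof.* Each would give a sound filter of excess at most 1. For the last nonzero bit, multiply by $2^{p+1}$. For the projection, take the result interval $[z,z]$ and operand intervals $[-2^{2p},2^{2p}]$. ∎

Theorem 2 remains true if the operations may use wider formats of precision $O(p)$. The working precision enters only through the bound $|F_i|<P$ in the proof of Proposition 3. A bound $P^{O(1)}$ merely increases the fixed Taylor degree used there.

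## 5. Discussion

Our results are compatible with the constant-time algorithms of Bagnara et al. (2013) and Andrlon et al. (2019). They show that any such algorithm, if its instruction count is independent of $p$, must use a primitive outside Definition 1. Without a limit on program length there is no obstacle, since floating-point addition and multiplication are computationally complete (Hwang et al. 2025).

The closest lower bounds concern integer programs with the floor operation or division with remainder (Just et al. 1989; Mansour et al. 1991; van den Dries and Moschovakis 2009). From that literature we take the idea of restricting the input until the computed values become polynomials. Using small fractional parts to pass to a subprogression is also standard; see Gowers (2001). Proposition 3 combines these two ideas.

Used alone, they shorten the progression at each operation by an amount that depends on the growing degrees, and they do not give the constants of Theorem 2. Proposition 4 reduces these losses to $o(p)$, so that only changes of rank count. Counting such changes resembles the descent through subgroups in Green and Tao (2012), although we use no equidistribution theorem.

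## 6. Conclusion

Filtering by maximum ULP for addition cannot be done with a bounded number of the operations and tests of Definition 1. For fixed instruction counts and growing precision, bisection is asymptotically optimal among division-free filters. Division and square root can save at most half of the operations.

Two questions remain open. We expect that $1/C_{k+1}$ can be replaced by $2^{-k}$; it would suffice to prove the last sentence of Proposition 4 for all filters. Also, our proof gives no rate for the $o(1)$ term, so it does not show that exact computation needs $\Omega(\log p)$ operations.

## Appendix. Technical Proofs

### Proof of Lemma 3

We first prove an auxiliary statement.

> $(*)$ Given a bounded number of polynomials of bounded degree in $d$ variables, and a fixed radius $r$, there is a bounded integer point $t_0$ such that each polynomial $g$ satisfies $|g(t_0)|\ge\kappa_0|g(0)|$ and $|g(t_0+t)-g(t_0)|\le|g(t_0)|/10$ for $|t|\le r$. Neither $\kappa_0>0$ nor the bound on $t_0$ depends on the coefficients.

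Discard zero polynomials, and let $L\ge1$ bound the sum of the degrees. Put $\tilde g(\xi)=g(W\xi)$, where $W$ is a multiple of $L$. Let $\|\tilde g\|$ be the supremum of $|\tilde g|$ on the unit polydisc.

The product of the $\tilde g$ does not vanish on the whole grid $\{0,1/L,\dots,1\}^d$. By compactness of the unit spheres of the polynomial spaces, some grid point $\xi$ satisfies $|\tilde g(\xi)|\ge\kappa_0\|\tilde g\|$ for every $g$, with $\kappa_0$ independent of $W$.

Take $t_0=W\xi$. A displacement of size $r$ changes $g$ by $O(r/W)\|\tilde g\|$. A large fixed $W$ proves $(*)$.

We now apply $(*)$ a bounded number of times, moving to the new point each time. Choose the radii in reverse order, so that all later moves and the final unit polydisc stay within each earlier radius. The successive applications are as follows.

1. Apply it to $Q_1$ and $Q_2$.
2. If $l=0$, apply it to the guards (G1). If $l\ge1$, then by (S2) the true result at any bounded integer point differs from $n_l(t)$ by at most 2. Apply $(*)$ to the comparisons of $F_l$ with $n_l+\sigma$, for $\sigma\in\frac12\mathbb Z$ and $|\sigma|\le3$. Reset the constant term of $n_l$. The new guards (G1) are among the polynomials just treated, so $n_l$ remains the true result after later moves.
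3. For each difference test in turn, apply it to the difference. Unless this vanishes identically, its exponent is now confined to $e'-1,e',e'+1$ for some $e'$. Apply $(*)$ again to the comparisons with $\pm2^j$, for $e'-1\le j\le e'+2$. The outcome, and hence the next instruction, is now constant.
4. If $l<k$, treat $f_{l+1}$ in the same way. For a quotient, the first application is to its numerator and denominator. For a square root, it is to the radicand.

Measured from the final point, each treated polynomial varies on the unit polydisc by a relative amount at most $(2/10)/(9/10)<1/4$. The earlier guards satisfy (2) by (S1). Take $\kappa=9\kappa_0/10$. ∎

### Proof of Proposition 3

Let $z,q,N,T$ be as in (R). Apply the old property (R) with parameter $2N$. It gives a multiplier $m_1$ and a steady $c$-sheet $n(t)$ of length $l-1$, where $c=\varphi(2N)$.

By steadiness of the guards (G3), the function $F_l(n(t))$ is holomorphic and bounded by $2P$ on $|t|\le P^c$. Its Taylor coefficient $\alpha_\tau$ at a multi-index $\tau$ of degree $j$ has modulus at most $2P^{1-cj}$. Put $e=\lceil6/c\rceil$. On $|t|\le P^{c/2}$, the terms of degree greater than $e$ contribute at most $1/P$.

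Put $\varepsilon=\min(c/4,1/(4N))$. Apply Proposition 2 to the polynomials $m\mapsto\alpha_\tau m^{\deg\tau}/2$, for $1\le\deg\tau\le e$. We obtain $m_2\le P^\varepsilon$ and even integers $A_\tau$ with
$$|\alpha_\tau m_2^{\deg\tau}-A_\tau|\le P^{-\gamma},$$
where $\gamma>0$ depends only on $c$ and $N$.

Append to $n(m_2t)$ the polynomial $n_l(0)+\sum_\tau A_\tau t^\tau$, where $n_l(0)$ is the true result at $z$. For $c'\le c/4$ and $|t|\le P^{c'}$, we have
$$|w_l(t)-w_l(0)|=O(P^{-\gamma+c'e}+P^{-1}).$$
This is therefore a $c'$-sheet of length $l$, for some $c'>0$ depending only on $c$ and $N$.

Finally, apply the old (R) to $m_1m_2q$, with the given $T$ and a parameter $N'\ge\max(4N,2/c')$. Dilate our sheet by the resulting multiplier $m_3$. We obtain a $c'/2$-sheet whose integer points $|t|\le T$ lie in $S_{i+1}$, and $m_1m_2m_3\le P^{1/N}$. This defines the new $\varphi$, which we decrease if necessary to make it nonincreasing.

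Deleting the last coordinate of a sheet lowers its rank by at most one, so $R'\le R+1$. Conversely, apply the new (R), with large $N$, to the directions of an old sheet. By Lemma 2(ii), the result extends a dilation of that sheet. Hence $R'\ge R$. ∎

### Proof of Proposition 4

We construct a piece of a $d$-dimensional manifold on which the guards are stable. We then show that sheets of level $a$ cannot leave it, because this would raise their rank.

**Step 1: short tangent vectors.** Take a sheet of rank $d$ and level $b$ based in the region. One of the $d\times d$ minors of $Dn$ is a nonzero polynomial of bounded degree. By Lemma 4(i), we may dilate the sheet so that its integer points in any prescribed bounded box lie in the region. Recenter at such a point where the minor is nonzero.

We obtain fixed $i_0\ge1$ and $c>0$, an input $z\in S_{i_0-1}$, and independent integer vectors $\nu^1,\dots,\nu^d$ with
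$$|\Lambda_z\nu^j|\le P^{-c}.\tag{4}$$
The input $z$ and the entries $\nu^j_0$ are divisible by $2^{\lceil bp\rceil}$.

Now fix an integer $M\ge1$. The objects just chosen do not depend on $M$. In Steps 2–4 we establish (R), with steady sheets, for $i<M$ and $N,T\le M$.

**Step 2: a stable patch.** Choose a fixed $N_0\ge7d$ with $3/N_0<c$ and $7d/N_0\le\varphi(2M)/4$. Put $\lambda=P^{-3/N_0}$.

Take an orthonormal basis of the real span of the vectors $\Lambda_z\nu^j$, and multiply it by $\lambda$. By (4), each resulting vector is within $O(P^{-c})=o(\lambda)$ of an integer combination of the $\Lambda_z\nu^j$. Apply Lemma 4(ii), with parameter $N_0$, to the corresponding combinations of the $\nu^j$.

We get a $\varphi(N_0)$-sheet $H$ of level $b$ in $d$ variables, based at $z$. The columns of its matrix $Dw(0)$ are nearly orthogonal and have length $\Omega(\lambda)$. By Cauchy–Binet, some set $I$ of $d$ indices satisfies $|\det Dw_I(0)|=\Omega(\lambda^d)$.

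Let $Q_1$ be the Taylor polynomial of $\det Dw_I$ of degree $\lceil3/\varphi(N_0)\rceil$. By Cauchy's estimates, its error on bounded sets is $O(P^{-3})=o(\lambda^d)$. Let $Q_2=1$, except in the division-free case, where Step 5 specifies it. The degrees are bounded in advance, so we may construct $H$ with $T$ as large as Lemma 3 requires.

Apply that lemma and recenter $H$ at $t_0$. The new base $z_1\in S_{i_0}$ is divisible by $2^{\lceil bp\rceil}$. Inequality (2) holds, and $|\det Dw_I(0)|\ge\eta$ for some $\eta=\Omega(\lambda^d)$.

Write $w_I^*$ for $w_I$ at $z_1$. The map $w_I-w_I^*$ is bounded by 1 on the unit polydisc, and $Dw_I(0)^{-1}=O(1/\eta)$. If $|\xi-w_I^*|$ is at most a small constant times $\eta^2$, then
$$t\longmapsto t-Dw_I(0)^{-1}\bigl(w_I(t)-\xi\bigr)$$
is a contraction of a polydisc of radius $\Theta(\eta)$ inside the unit polydisc. Thus $w_I$ has a holomorphic local inverse on the polydisc $\mathcal P$ with center $w_I^*$ and radius
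$$\rho=P^{-7d/N_0}\ge P^{-\varphi(2M)/4}.\tag{5}$$

Compose this inverse with $H$ to obtain $\Phi:\mathcal P\to\mathbb C^{l+1}$. Near $t=0$, the recentered sheet satisfies
$$n(t)=\Phi(w_I(t)).\tag{6}$$
By (2) and Cauchy's estimates, every guard of stage at most $l$ satisfies
$$|g(\Phi(\xi))-g(\Phi(\xi'))|=O(|\xi-\xi'|/\rho)\,|g(\Phi(\xi'))|\tag{7}$$
whenever $\xi,\xi'$ are within $\rho/2$ of $w_I^*$.

**Step 3: sheets stay on the patch.** Call a sheet an *anchor* if it has length $l$, level $a$ and rank $d$, its base follows $z_1$ through stage $l$, and it satisfies (6) near the origin.

Suppose a sheet $L(t,s)$ has rank at most $d$ and $L(t,0)$ is an anchor. We claim that $L$ satisfies (6) on the connected component of the origin in the open set where $w_I\in\mathcal P$.

On the anchor, $n$ factors through $w_I$, so $w_I$ has generic rank $d$. Choose $(t_1,0)$ close to the origin where $\partial w_I/\partial t$ has rank $d$. Near this point, the $d$ independent rows of $Dw_I$ lie in the row space of $Dn$, and hence span it. So $n$ is locally a function of $w_I$.

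That function equals $\Phi$, because the restriction of $w_I$ to $s=0$ is open at $t_1$ and satisfies (6). The identity theorem proves the claim.

**Step 4: the new sets.** We choose fixed numbers $c_0\ge\cdots\ge c_M>0$ below, starting with $c_0=\varphi(N_0)/2$. Let $S'_i$ consist of the inputs in $S_{i_0+i}$ that

- satisfy $|w_I-w_I^*|\le i\rho/(4M)$, and
- are the base of an anchor that is a $c_i$-sheet in at most $d+iM$ variables.

These sets are nested, and $z_1\in S'_0$.

Take an input in $S'_i$, with $i<M$ and anchor $A$. Take $q$ as in (R) at level $a$, with $N,T\le M$. The old (R), with parameter $2N$, gives a multiplier $m_1$ and a $\varphi(2N)$-sheet $B(s)$.

Apply the old (R) again, to the directions of $A$ together with $m_1q$. Use the box size $M$ and the least integer parameter
$$N'\ge\max\{d+(i+1)M,\ 2M,\ 2/c_i,\ 2/\varphi(2M)\}.$$
We obtain a multiplier $m_2$ and a sheet $L(t,s)$. By Lemma 4(i),
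$$L(t,0)=A(m_2t),\qquad L(0,s)=B(m_2s).$$

The sheet $L$ has level $a$, so its rank is at most $R(a)=d$. By Step 3, $B$ satisfies (6) near the origin. Along $B$, the vector $w_I$ varies by at most $P^{-\varphi(2N)}$, which is at most $\rho/(4M)$ by (5). Hence (6) holds on the whole polydisc of $B$.

By (5) and (7), the relative variation of every guard along $B$ is at most $P^{-\varphi(2N)/2}$. Thus $B(m_2s)$ is a steady $\varphi'(N)$-sheet, where
$$\varphi'(N)=\varphi(2N)/2.$$
This function does not depend on $M$. Also $m_1m_2\le P^{1/N}$.

Let $s_0$ be an integer point with $|s_0|\le M$. The corresponding input of $B(m_2s)$ lies in $S_{i_0+i+1}$, by the construction of $L$. It follows $z_1$ by Lemma 1, and satisfies $|w_I-w_I^*|\le(i+1)\rho/(4M)$.

The segment from the origin to $(0,s_0)$ stays in the component of Step 3. Since $L(0,s_0)$ begins a trace, recentering $L$ there requires no resetting. The result is an anchor in at most $d+(i+1)M$ variables. With $c_{i+1}=\min(c_i,\varphi(N')/2)$, the input belongs to $S'_{i+1}$, as required.

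**Step 5: preserving rank in the division-free case.** We show that $z_1$ has vectors as in (4), with an exponent independent of $M$.

Consider $H$ before recentering. Each $F_i$ has degree at most 2. By induction, $\deg n_i\le2^i$, since a coefficient of higher degree would be both an integer and, up to sign, a small coefficient of $w_i$. Along $H$, the entries of $\Lambda(t)$ are therefore polynomials of degree at most $2^l$.

We construct integer polynomial vectors $\mu^1(t),\dots,\mu^d(t)$ one coordinate at a time. Start with $\mu^j_0=\nu^j_0$ and $\gamma=c$. Suppose the coordinates below $i$ are defined, and the corresponding coordinates of $\Lambda(t)\mu^j(t)$ have coefficients of modulus at most $P^{-\gamma}$.

The polynomials $\sum_{r<i}\Lambda_{ir}(t)\mu^j_r(t)$ have at most $W$ coefficients in total, where $W\ge1$ depends only on $l$. By Dirichlet's theorem, some multiplier at most $P^{\gamma/4}$ brings all these coefficients within $P^{-\gamma/(5W)}$ of integers. Multiply the existing coordinates by it, and use those integers as the coefficients of $\mu^j_i$. Continue with $\gamma/(5W)$ in place of $\gamma$.

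The total multiplier $m$ is at most $P^{c/2}$, and the final $\gamma>0$ depends only on $c$ and $l$. By (4) and Lemma 2(i), $\mu^j(0)=m\nu^j$. Hence some $d\times d$ minor of $(\mu^1,\dots,\mu^d)$ is nonzero at the origin. Take this minor as $Q_2$ in Step 2. Its degree is bounded in terms of $l$.

The integer vectors $\mu^j(t_0)$ are then independent. Their zeroth entries are divisible by $2^{\lceil bp\rceil}$, and
$$|\Lambda_{z_1}\mu^j(t_0)|\le P^{-\gamma/2}.\tag{8}$$

**Step 6: letting $M$ grow.** For each fixed $M$ and most $p$, we have found nested sets $S'_i\subseteq S_{i_0+i}$, $i\le M$, of inputs divisible by $2^{\lceil ap\rceil}$. They satisfy (R) with steady $\varphi'(N)$-sheets for $i<M$ and $N,T\le M$. The set $S'_0$ contains an input $z_1$ divisible by $2^{\lceil bp\rceil}$. In the division-free case, $z_1$ has vectors as in Step 5 satisfying (8).

None of $i_0$, $\varphi'$ and $\gamma$ depends on $M$. For each $p$, take the greatest $M\le p$ for which such objects exist, and set $S'_i=S'_M$ for $i>M$. This $M$ exceeds any fixed number for most $p$, so the sets form a steady region.

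Since $S'_i\subseteq S_{i_0+i}$, we have $R'(a)\le d$. Applying (R) at $z_1$ to the direction $2^{\lceil bp\rceil}$ gives $R'(b)\ge1$. In the division-free case, Lemma 4(ii) and (8) give $R'(b)=d$. ∎

## References

Andrlon, M., P. Schachte, H. Søndergaard, P. J. Stuckey. 2019. Optimal bounds for floating-point addition in constant time. *Proc. 26th IEEE Symposium on Computer Arithmetic*.

Bagnara, R., M. Carlier, R. Gori, A. Gotlieb. 2013. Exploiting binary floating-point representations for constraint propagation: The complete unabridged version. arXiv:1308.3847.

Gallois-Wong, D., S. Boldo, P. Cuoq. 2020. Optimal inverse projection of floating-point addition. *Numerical Algorithms* 83.

Gowers, W. T. 2001. A new proof of Szemerédi's theorem. *Geometric and Functional Analysis* 11.

Green, B., T. Tao. 2012. The quantitative behaviour of polynomial orbits on nilmanifolds. *Annals of Mathematics* 175.

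Hwang, G., W. Lee, Y. Park, S. Park, F. Saad. 2025. Floating-point neural networks are provably robust universal approximators. arXiv:2506.16065.

Just, B., F. Meyer auf der Heide, A. Wigderson. 1989. On computations with integer division. *RAIRO Informatique Théorique et Applications* 23.

Lürwer-Brüggemeier, K., M. Ziegler. 2007. On faster integer calculations using non-arithmetic primitives. arXiv:0709.0624.

Mansour, Y., B. Schieber, P. Tiwari. 1991. Lower bounds for computations with the floor operation. *SIAM Journal on Computing* 20.

Marre, B., C. Michel. 2010. Improving the floating point addition and subtraction constraints. *Proc. CP 2010*, LNCS 6308.

Maynard, J. 2021. Simultaneous small fractional parts of polynomials. *Geometric and Functional Analysis* 31.

Rump, S. M. 2009. Ultimately fast accurate summation. *SIAM Journal on Scientific Computing* 31.

van den Dries, L., Y. N. Moschovakis. 2009. Arithmetic complexity. *ACM Transactions on Computational Logic* 10.
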